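# No-Regret Budgets for Smoothed Adversarial Linear Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budget constraints usually rule out no-regret learning against an adversary, so guarantees for adversarial bandits with knapsacks are stated as competitive ratios. We ask for which budgets Gaussian smoothing of the contexts restores additive regret in Linear Contextual Bandits with Knapsacks (LinCBwK). The benchmark is the offline optimum, the adversary is adaptive, and each resource has budget $B=\rho T$. We give two thresholds such that, unless the reward vector equals one of the consumption vectors, sublinear regret is possible exactly when $\rho\le\rho_-$ or $\rho\ge\rho_+$. Above $\rho_+$ the budget does not bind. Below $\rho_-$ it does bind, yet the regret is bounded by a constant independent of $T$ whenever an associated linear program has a unique solution. The optimal regret is $\tilde\Theta(\sqrt T)$ at $\rho_-$ and linear between the thresholds. One primal-dual algorithm attains all the upper bounds without knowing the parameters or the thresholds.

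## 1. Introduction

In a linear contextual bandit, the learner sees a context vector for each of $K$ arms, pulls one, and earns a reward that is linear in its context. Kannan et al. (2018) showed that a small Gaussian perturbation of adversarial contexts can replace deliberate exploration. Applications such as advertising add a second difficulty, because every pull draws on finite resources. Bandits with knapsacks (BwK) model this situation (Badanidiyuru et al., 2013; Agrawal & Devanur, 2016). Against an adversary the learner cannot tell whether to spend now or later, and sublinear regret is in general impossible (Mannor et al., 2009; Immorlica et al., 2019).

**Smoothed LinCBwK.** Sivakumar, Zuo and Banerjee (2022) combine smoothing with knapsacks. A perturbed context $x\in\mathbb R^m$ has mean reward $\mu^\top x$ and mean consumption $W^\top x\in\mathbb R^d$, where $\mu$ and $W$ are unknown. They give additive regret bounds for stochastic base contexts and a competitive ratio of $O(d\log T)$ for adversarial ones. Their analysis uses the perturbation for estimation. The perturbation also limits what the adversary can withhold, which raises a question:

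*For which budgets does smoothing make additive regret possible against the adversary?*

**Scarce and Abundant Budgets.** The answer depends on the linear program

$$Z^*=\min\{\mathbf 1^\top\lambda:\ W\lambda=\mu,\ \lambda\ge0\}=\sup\{\mu^\top z:\ W^\top z\le\mathbf 1\}.\tag{1}$$

Its value is finite exactly when no vector has positive reward and nonpositive consumption. In that case let $z_0$ be the maximizer of smallest norm. For base contexts in the unit ball and perturbations $\mathcal N(0,\sigma^2I)$, the lower threshold is

$$\rho_-=\frac{\mathbb E(\sigma M_K-1)_+}{\|z_0\|},\tag{2}$$

where $M_K$ is the maximum of $K$ independent standard Gaussians. If $Z^*=\infty$, then $\rho_-=0$. The upper threshold $\rho_+$ is the fastest rate at which the adversary can make a reward-maximizing policy consume a resource. When $\rho_->0$, the difficulty is not monotone in the budget, as Table 1 shows.

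*Table 1. Guarantees against an adversary. The last four rows are from this paper, with $B=\rho T$.*

| Setting | Guarantee |
|---|---|
| BwK (Kesselheim & Singla, 2020) | ratio $O(\log d\log T)$ |
| Smoothed LinCBwK (Sivakumar et al., 2022) | ratio $O(d\log T)$ |
| $\rho<\rho_-$, unique minimizer in (1) | regret $O(1)$ |
| All other cases with $\rho\le\rho_-$ | regret $\tilde\Theta(\sqrt T)$ |
| $\rho_-<\rho<\rho_+$, $\mu$ not a column of $W$ | regret $\Theta(T)$ |
| $\rho\ge\rho_+$ | regret $\tilde O(\sqrt T)$ |

Smoothing is needed for the scarce regime. Take $\sigma=0$, $W=I_2$ and $\mu=(1,1)/\sqrt2$. Offer the contexts $e_1,e_2$ for $B$ rounds, and afterwards offer only one of them, chosen at random. This is the usual online matching instance, and it forces linear regret for every $\rho\le1/2$.

**Comparison with Prior Work.** For linear budgets, primal-dual methods achieve ratios of order $1/\rho$ (Castiglioni et al., 2022; Balseiro et al., 2023), which improve under approximate stationarity (Fikioris & Tardos, 2023). Sublinear regret is known against benchmarks that follow a spending plan (Stradi et al., 2025), and when the learner may overspend by a logarithmic factor (Sarkar & Sinha, 2026). We keep both the offline benchmark and the budget. Bounded regret with knapsacks is known for stochastic arrivals (Jasin & Kumar, 2012; Chen et al., 2024; Li & Zhang, 2026). Our bound holds against an adaptive adversary under bandit feedback.

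Several tools are borrowed. The arm selection is the optimistic rule of Agrawal and Devanur (2016), and Theorem 1 is a per-round guarantee of the kind used by Balseiro et al. (2023) and Stradi et al. (2025). A single correction of the spending rate appears in Reiman and Wang (2008). Concentration of prices near a sharp dual minimum follows Huang and Neely (2011), using the drift method of Hajek (1982). Lower bounds that extend one prefix in two ways go back to Mannor et al. (2009). Our contributions are the thresholds, the proof that they are exact, and the rates at and below $\rho_-$.

**Notations.** The columns of $W$ are $w_1,\dots,w_d$. We write $L=\log T$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_A^2=x^\top Ax$. Positive constants $c,C$, and those in asymptotic notation, may depend on the instance and on $\rho$. They never depend on $T$ or on the adversary. Their dependence on $1/\sigma$ need not be polynomial.

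## 2. Smoothed LinCBwK

Fix $\sigma>0$, a compact set $\mathcal A\subseteq\mathbb B_2^m$ with nonempty interior, and a nonempty open set $\mathcal X\subseteq\mathbb R^m$. In round $t$ the adversary uses the history to choose base contexts $N_t=(\nu_t(a))_{a\in[K]}\in\mathcal A^K$. The contexts are then drawn independently as

$$x_t(a)\sim\mathcal N(\nu_t(a),\sigma^2I)\ \text{ conditioned on }\mathcal X .$$

The *standard model* of Sivakumar et al. (2022) has $\mathcal A=\mathbb B_2^m$ and $\mathcal X=\mathbb R^m$. An unrestricted Gaussian can make mean outcomes negative. Choosing $\mathcal X=\{x:\mu^\top x>0,\ W^\top x>0\}$ excludes this, and our theorems cover both choices.

The vectors $\mu,w_1,\dots,w_d$ have unit norm. The learner sees the contexts and picks $a_t\in\{0,\dots,K\}$, and we write $x_t=x_t(a_t)$. The no-op arm $0$ has zero context, reward and consumption. Any other choice is called a pull. It returns a noisy reward with mean $\mu^\top x_t$ and a consumption $v_t=W^\top x_t+\xi_t$. All noise coordinates are conditionally centered and 1-sub-Gaussian. The run ends at the first time $\tau$ when some total consumption exceeds $B=\rho T$, or at $\tau=T$. Throughout, $\rho>0$ is fixed.

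**Benchmark.** Let OPT be the offline optimum on the realized contexts of all $T$ rounds. It may mix arms within a round, and its total mean consumption must be at most $B\mathbf 1$. By linear programming duality,

$$\mathrm{OPT}=\min_{\lambda\ge0}\sum_{t=1}^T\widehat D_t(\lambda),\qquad \widehat D_t(\lambda)=\max_{0\le a\le K}(\mu-W\lambda)^\top x_t(a)+\rho\mathbf 1^\top\lambda .\tag{3}$$

We set $\mathrm{REW}=\sum_{t\le\tau}\mu^\top x_t$ and $\mathrm{regret}(T)=\mathbb E[\mathrm{OPT}-\mathrm{REW}]$.

**Prices.** For base contexts $N$, define

$$h_N(\phi)=\mathbb E\max_{0\le a\le K}\phi^\top x(a),\qquad D_N(\lambda)=h_N(\mu-W\lambda)+\rho\mathbf 1^\top\lambda,\qquad V(N)=\min_{\lambda\ge0}D_N(\lambda).$$

For a finitely supported distribution $P$ on $\mathcal A^K$, let $h_P$ and $D_P$ be the averages over $N\sim P$, and let $V(P)=\min_{\lambda\ge0}D_P(\lambda)$.

If $\phi\ne0$, the maximizing arm is almost surely unique, and its context has mean $z_P(\phi)=\nabla h_P(\phi)$. Hence a price vector $\lambda\ge0$ with $\phi=\mu-W\lambda\neq0$ minimizes $D_P$ if and only if

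$$w_j^\top z_P(\phi)\le\rho\ \text{ for all }j,\quad\text{with equality whenever }\lambda_j>0.\tag{4}$$

**Thresholds.** In the general model, set

$$\rho_+=\sup_{N,\,j}\,w_j^\top z_N(\mu),\qquad \rho_-=\inf_{N}\ \inf_{\lambda\ge0,\ \mathbf 1^\top\lambda<Z^*}\frac{h_N(\mu-W\lambda)}{Z^*-\mathbf 1^\top\lambda},\tag{5}$$

with $\rho_-=0$ if $Z^*=\infty$. When $Z^*<\infty$, let $\lambda^*$ be a minimizer in (1), let $J$ be its support, and let $F$ be the set of maximizers in (1). Note that $Z^*\ge1$.

Call a price vector *universal* if it minimizes $D_N$ for every $N$.

**Lemma 1.** *The price $0$ is universal if and only if $\rho\ge\rho_+$. If $Z^*<\infty$, then $\lambda^*$ is universal if and only if $\rho\le\rho_-$.*

**Proposition 1.** *Assume $Z^*<\infty$.*

1. *If $\mathcal X$ contains a positive multiple of a point of $F$, then $\rho_->0$.*
2. *Let $\mathcal X=\mathbb R^m$, and let $\omega$ be the largest distance from a point of $\mathcal A$ to the ray $\mathbb R_+z_0$. Then $\rho_-\ge\mathbb E(\sigma M_K-\omega)_+/\|z_0\|$. In the standard model, (2) holds.*

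For example, suppose $W$ has independent columns and $Z^*<\infty$. Then $F$ contains a point with $W^\top z=\mathbf 1$, so $\rho_->0$ even when all contexts are conditioned to have positive reward and consumption.

In the standard model with the other parameters fixed, $\rho_-$ is exponentially small in $1/\sigma^2$. If $\mathcal X=\mathbb R^m$ and $\omega\le\sigma$, it is at least of order $\sigma/\|z_0\|$.

## 3. Primal-Dual Algorithm

### 3.1. The `PacedLinCBwK` Algorithm

The algorithm prices the resources by projected gradient steps and corrects its target spending rate once, halfway through.

**Algorithm 1** `PacedLinCBwK`

Set $\eta=L^3/\sqrt T$, $\kappa=L^5/\sqrt T$, $n=\lfloor T/2\rfloor$ and $\lambda_1=0$. In each round $t$:

1. **Estimation.** Let $\Sigma_t=I+\sum_{s<t}x_sx_s^\top$. Compute the ridge estimates $\hat\mu_t,\widehat W_t$ with regularization parameter 1.
2. **Arm Selection.** Breaking ties in favor of pulling, choose $a_t\in\{0,\dots,K\}$ to maximize
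$$(\hat\mu_t-\widehat W_t\lambda_t)^\top x_t(a)+L(1+\|\lambda_t\|_1)\,\|x_t(a)\|_{\Sigma_t^{-1}}.$$
3. **Target Rate.** If $t\le n$, let $b_t=\rho\mathbf 1$. Otherwise let $b_t=\bar b$, the projection of $(B\mathbf 1-\sum_{s\le n}v_s)/(T-n)$ onto $[\rho-\kappa,\rho+\kappa]^d$.
4. **Dual Update.** Let $\lambda_{t+1}$ be the projection of $\lambda_t+\eta(v_t-b_t)$ onto $[0,L]^d$.

The *greedy version* omits the bonus term in step 2. When $\mathcal X=\mathbb R^m$, all our upper bounds also hold for this version, with no warm start.

### 3.2. Reward from `PacedLinCBwK`

**Theorem 1.** *Against every adaptive adversary, $\mathbb E\,\mathrm{REW}\ge\mathbb E\sum_{t=1}^TV(N_t)-\tilde O(\sqrt T)$. Consequently, if $\rho\le\rho_-$ or $\rho\ge\rho_+$, then $\mathrm{regret}(T)\le\tilde O(\sqrt T)$.*

## 4. Scarce Budgets

### 4.1. Sharpness of the Dual

At the price $\lambda^*$ the score vector $\mu-W\lambda^*$ vanishes. Every $D_N$ is therefore conical around this one point, whichever base contexts the adversary picks.

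**Lemma 2.** *Let $\rho\le\rho_-$. The following are equivalent.*

1. *$\rho<\rho_-$, and (1) has a unique minimizer.*
2. *Every $D_N$ has a unique minimizer.*
3. *For some $c_0>0$, $D_N(\lambda)\ge\rho Z^*+c_0\|\lambda-\lambda^*\|$ for all $N$ and all $\lambda\ge0$.*

### 4.2. Regret Analysis

Since $\mu=W\lambda^*$, the expected reward is determined by what is left of the resources in $J$ at the end. Early mistakes cost nothing if later pulls offset them. Sharpness and the correction at round $n$ make these resources run out almost together.

**Theorem 2.** *Suppose $\rho<\rho_-$ and (1) has a unique minimizer. Against every adaptive adversary, Algorithm 1 satisfies*

$$\mathrm{regret}(T)\le BZ^*-\mathbb E\,\mathrm{REW}\le C.$$

*The same holds if the reward of round $\tau$ is forfeited.*

Given such a $\rho$, any smaller budget $B\le\rho T$ can be handled by running the algorithm with horizon $\lfloor B/\rho\rfloor$. Thus $B=T^{3/4}$, for instance, also admits bounded regret. Neither hypothesis of Theorem 2 can be dropped.

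**Theorem 3.** *Let $\rho\le\rho_-$. Suppose that $\rho=\rho_-$ or that (1) has several minimizers. If the observation noises are independent standard Gaussians, then for some constant sequence of base contexts every algorithm has regret $\Omega(\sqrt T)$, even one that knows $\mu$ and $W$.*

## 5. Intermediate Budgets

### 5.1. Moving the Optimal Price

Between the thresholds, we show that the end of the sequence can change which arms should have been pulled at the start. The first lemma says that no score vector that pulls arms can hold the consumption of a resource constant as the base contexts vary.

**Lemma 3.** *If $\phi^\top x>0$ for some $x\in\mathcal X$, then the convex set $S(\phi)=\{z_P(\phi):P\text{ finitely supported}\}$ has nonempty interior. In particular, $\rho_->0$ implies $\rho_-<\rho_+$.*

**Lemma 4.** *Suppose $\rho_-<\rho<\rho_+$ and $\mu$ is not a column of $W$. Then some $P$ satisfies*

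$$V(P)<\min\{h_P(\mu),\ \rho Z^*\}.\tag{6}$$

### 5.2. Regret Analysis

**Theorem 4.** *Suppose $\rho_-<\rho<\rho_+$ and $\mu$ is not a column of $W$. For all large $T$, every algorithm has regret at least $cT$ against some oblivious adversary, even if it knows $\mu$ and $W$.*

Some condition on $\mu$ is necessary. If $d=1$, $w_1=\mu$ and observations are noiseless, then choosing the best arm until the budget is spent has no regret for any $\rho$.

Theorems 1 and 4 answer the question of Section 1.

**Corollary 1.** *If $\mu$ is not a column of $W$, then sublinear regret against the smoothed adversary is achievable if and only if $\rho\le\rho_-$ or $\rho\ge\rho_+$. Whenever it is achievable, Algorithm 1 achieves it.*

## 6. Conclusion

Apart from the case where $\mu$ is a column of $W$, smoothed adversarial LinCBwK admits no-regret learning exactly when one price vector is optimal for all base contexts. This happens when resources are abundant enough to be free, or scarce enough that the perturbations supply an optimal mix of contexts. The second case gives bounded regret under the conditions of Theorem 2. We leave open the excluded case with several resources, the exact rate at $\rho_+$, and the best dependence of the constants on $m$ and $\sigma$.

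## A. Concentration Inequalities

We assume throughout that $T$ is large, since bounded $T$ gives bounded regret. Let $\mathbb E_t$ and $\mathbb P_t$ condition on the past and on $N_t$. For the upper bounds, we continue the algorithm after $\tau$ as a simulation with noiseless feedback, hidden from the adversary. This changes neither REW nor OPT.

Compactness of $\mathcal A$ bounds the probability of the conditioning event $\mathcal X$ away from zero. Hence:

- $\beta_t=\max_a\|x_t(a)\|$ is conditionally sub-Gaussian, uniformly in $N_t$.
- $\mathbb P_t(|u^\top x_t(a)|\le\delta)\le C\delta$ for unit $u$ and $a\ge1$.
- $h_N(\phi)$ is continuous in $(N,\phi)$.

By Cauchy–Schwarz, an event of probability $O(T^{-4})$ contributes $o(1)$ to the mean of any variable with second moment $O(T^2)$. We use this to discard failure events.

**Lemma 5.** *With probability $1-O(T^{-4})$, the following hold for all $t\le T$.*

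1. *$\beta_t+\|v_t\|\le C\sqrt L$ and $\sum_{s\le T}\beta_s^2\le CT$.*
2. *$\|\hat\theta_t-\theta\|_{\Sigma_t}\le L$ for each $\theta\in\{\mu,w_1,\dots,w_d\}$ and its estimate $\hat\theta_t$.*
3. *The sums over $s\le t$ of $\widehat D_s(\lambda_s)-D_{N_s}(\lambda_s)$, of $\lambda_s^\top\xi_s$, and of $\xi_s$ have norm at most $CL^2\sqrt T$.*

*Proof.* Item 1 follows from sub-Gaussian tails, a union bound, and a Chernoff bound using $\mathbb E_te^{c\beta_t^2}\le2$. Item 3 is Azuma's inequality for martingale differences with sub-Gaussian parameter $CL$.

For item 2, Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability $1-\delta$, for all $t$,

$$\|\hat\theta_t-\theta\|_{\Sigma_t}\le1+\sqrt{\log\det\Sigma_t+2\log(1/\delta)}.$$

Take $\delta=T^{-4}$. By item 1, $\log\det\Sigma_t\le CL$. ∎

**Lemma 6.** *For each $c_1>0$ there is $c_2>0$ such that, with probability $1-O(T^{-4})$, the following holds for all $t\in[L^2,T]$. If at least $c_1t$ of the first $t$ rounds are pulls, then $\Sigma_{t+1}\succeq c_2tI$.*

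*Proof.* Choose constants $R,\delta$ so that, for each unit $u'$, the event

$$\{\beta_s>R\}\cup\{\min_{a\ge1}|u'^\top x_s(a)|\le2\delta\}$$

has conditional probability at most $c_1/4$. Take a finite $(\delta/R)$-net of the sphere. By Azuma's inequality, with the stated probability, the event occurs in at most $c_1t/2$ of the first $t$ rounds for every net point and every $t\in[L^2,T]$.

Given a unit $u$, use its nearest net point. At least $c_1t/2$ pulls then satisfy $|u^\top x_s|\ge\delta$, so $c_2=c_1\delta^2/2$ works. ∎

## B. Thresholds and Prices

**Proof of Lemma 1.** The first claim is (4) with $\lambda=0$. For the second, $D_N(\lambda^*)=\rho Z^*$. So $\lambda^*$ is universal exactly when $h_N(\mu-W\lambda)\ge\rho(Z^*-\mathbf 1^\top\lambda)$ for all $N$ and $\lambda\ge0$. Since $h_N\ge0$, this is equivalent to $\rho\le\rho_-$. ∎

**Proof of Proposition 1.** Take $\lambda$ as in (5) and put $\phi=\mu-W\lambda$. Every $z\in F$ satisfies

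$$\phi^\top z\ge Z^*-\mathbf 1^\top\lambda>0.\tag{7}$$

For item 1, let $sz\in\mathcal X$ with $s>0$, and fix a ball in $\mathcal X$ centered at $sz$. Each half of this ball contains $x(1)$ with probability at least some $p>0$, uniformly in $N$. Thus $h_N(\phi)\ge ps\,\phi^\top z$, and (7) gives $\rho_-\ge ps$.

For item 2, (7) gives $\phi^\top\nu\ge-\omega\|\phi\|$ on $\mathcal A$. Therefore $h_N(\phi)\ge\|\phi\|\,\mathbb E(\sigma M_K-\omega)_+$. It also gives $Z^*-\mathbf 1^\top\lambda\le\|\phi\|\|z_0\|$, and the inequality follows.

In the standard model $\omega=1$. By complementary slackness, $F$ is given by $W^\top z\le\mathbf 1$ with equality on $J$. The optimality conditions for its shortest point say that $z_0=-Wu$, where $u_j\ge0$ off $J$ and $u_j(w_j^\top z_0-1)=0$ for all $j$. Hence $\|z_0\|^2=-\mathbf 1^\top u$.

For small $s>0$, the vector $\lambda=\lambda^*+su$ is nonnegative, with $\phi=sz_0$ and $Z^*-\mathbf 1^\top\lambda=s\|z_0\|^2$. Setting every base context to $-z_0/\|z_0\|$ makes the ratio in (5) equal to (2). ∎

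**Proof of Lemma 2.** By Lemma 1, every $D_N$ attains its minimum $\rho Z^*$ at $\lambda^*$.

*(1 ⇒ 2).* Let $\lambda$ minimize $D_N$ and put $\phi=\mu-W\lambda$. Then $h_N(\phi)=\rho(Z^*-\mathbf 1^\top\lambda)$. If this value were positive, (5) would give $\rho_-\le\rho$. So $h_N(\phi)=0$ and $\mathbf 1^\top\lambda=Z^*$. If $\phi\ne0$, the no-op arm is almost surely the maximizer, so $z_N(\phi)=0$. Then (4) forces $\lambda=0$, contradicting $Z^*\ge1$. Thus $\phi=0$, and $\lambda$ is the unique minimizer in (1).

*(2 ⇒ 3).* We have

$$D_N(\lambda^*+u)-\rho Z^*=h_N(-Wu)+\rho\mathbf 1^\top u.$$

The right side is continuous in $(N,u)$ and positively homogeneous in $u$. By uniqueness, it is positive on the compact set of pairs with $\|u\|=1$ and $u_j\ge0$ off $J$. Let $c_0$ be its minimum there.

*(3 ⇒ 1).* Every minimizer in (1) has $D_N=\rho Z^*$, so it equals $\lambda^*$. Raising $\rho$ by $c_0/\sqrt d$ changes the last displayed expression by at most $c_0\|u\|$. Hence $\lambda^*$ stays universal, and $\rho<\rho_-$ by Lemma 1. ∎

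## C. Primal-Dual Algorithm Analysis

**Proof of Theorem 1.** Put $\varepsilon_t=2L(1+\|\lambda_t\|_1)\|x_t\|_{\Sigma_t^{-1}}$. Whenever Lemma 5(2) holds at time $t$, the chosen arm maximizes $(\mu-W\lambda_t)^\top x_t(a)$ up to $\varepsilon_t$. Equivalently,

$$\mu^\top x_t\ge\widehat D_t(\lambda_t)+\lambda_t^\top(v_t-\rho\mathbf 1)-\lambda_t^\top\xi_t-\varepsilon_t.\tag{8}$$

Work on the event of Lemma 5. The numbers $s_t=\|x_t\|_{\Sigma_t^{-1}}^2$ are at most $CL$, so

$$\sum_ts_t\le CL\sum_t\log(1+s_t)=CL\log\det\Sigma_{T+1}\le CL^2.$$

Cauchy–Schwarz gives $\sum_t\varepsilon_t\le CL^3\sqrt T$.

For the greedy version, (8) holds with $\max_a\|x_t(a)\|_{\Sigma_t^{-1}}$ in the definition of $\varepsilon_t$. If $\mathcal X=\mathbb R^m$, arm 1 has a nonnegative score with conditional probability at least $\mathbb P(\mathcal N(0,\sigma^2)\ge1)$, whatever the score vector. Azuma's inequality and Lemma 6 then give $\Sigma_{t+1}\succeq ctI$ for all $t\in[L^2,T]$, with probability $1-O(T^{-4})$. So again $\sum_t\varepsilon_t\le CL^3\sqrt T$.

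Fix $\lambda\in[0,L]^d$. Projection does not increase the distance to $\lambda$. Expanding $\|\lambda_{s+1}-\lambda\|^2$ and telescoping gives

$$\sum_{s\le t}(\lambda-\lambda_s)^\top(v_s-b_s)\le\frac{\|\lambda\|^2}{2\eta}+\frac\eta2\sum_{s\le t}\|v_s-b_s\|^2\le CL^4\sqrt T.$$

Replacing $b_s$ by $\rho\mathbf 1$ costs nothing if $t\le n$, and at most $dL\kappa T$ otherwise. Write $q_t=\sum_{s\le t}(v_s-\rho\mathbf 1)$. Summing (8) and using Lemma 5(3), we obtain

$$\sum_{s\le t}\mu^\top x_s\ge\sum_{s\le t}V(N_s)+\lambda^\top q_t-R_t\qquad\text{for all }\lambda\in[0,L]^d,\tag{9}$$

where $R_t=CL^4\sqrt T$ for $t\le n$ and $R_t=CL^6\sqrt T$ otherwise.

Let $H=\max_Nh_N(\mu)$, so that $V(N)\le H$. Apply (9) at $t=\tau$. If $\tau=T$, take $\lambda=0$. Otherwise some $j$ has $q_{\tau,j}\ge\rho(T-\tau)$, and $\lambda=(H/\rho)e_j$ gives $\lambda^\top q_\tau\ge\sum_{s>\tau}V(N_s)$. This proves the first claim.

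If $\lambda$ is universal, (3) gives $\mathbb E\,\mathrm{OPT}\le\mathbb E\sum_tD_{N_t}(\lambda)=\mathbb E\sum_tV(N_t)$. Lemma 1 finishes the proof. ∎

## D. Regret for Scarce Budgets

**Proof of Theorem 2.** By (3), $\mathrm{OPT}\le BZ^*$. Let $\ell_t=B\mathbf 1-\sum_{s\le t}v_s$ be the leftover budget. Since $\mu^\top x_s=\lambda^{*\top}(v_s-\xi_s)$, optional stopping gives

$$BZ^*-\mathbb E\,\mathrm{REW}=\mathbb E[\lambda^{*\top}\ell_\tau].\tag{10}$$

Let $\mathcal E$ be the intersection of the high-probability events of Appendix C with that of Lemma 6, for the constant $c_1$ found in Step 2.

*Step 1: the corrected rate.* We have $V(N_s)=\rho Z^*$ and

$$\sum_{s\le t}\mu^\top x_s=t\rho Z^*+\lambda^{*\top}q_t-\lambda^{*\top}\sum_{s\le t}\xi_s.$$

On $\mathcal E$, (9) therefore gives $(\lambda-\lambda^*)^\top q_t\le CL^4\sqrt T$ for $t\le n$. Take $\lambda=\lambda^*+e_j$, and for $j\in J$ also take $\lambda=\lambda^*-\lambda_j^*e_j$. We get $q_{t,j}\le CL^4\sqrt T$ for all $j$, and $|q_{t,j}|\le CL^4\sqrt T$ on $J$. In particular, $\tau>n$.

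Since $\ell_n/(T-n)=\rho\mathbf 1-q_n/(T-n)$ and $\kappa=L^5/\sqrt T$, the projection that defines $\bar b$ raises no coordinate and changes none in $J$. Thus

$$\ell_n\ge(T-n)\bar b,\quad\text{with equality on }J.\tag{11}$$

*Step 2: estimation.* Let $n_0=\lfloor T/4\rfloor$. Inequality (9) with $\lambda=0$ gives $\sum_{s\le n_0}\mu^\top x_s\ge cT$. By Cauchy–Schwarz and Lemma 5(1), at least $c_1n_0$ of these rounds are pulls, for a constant $c_1>0$. Lemma 6 gives $\Sigma_t\succeq c_3TI$ for all $t>n_0$ on $\mathcal E$.

Let $\mathcal G_t$ be the event that this matrix inequality and Lemma 5(2) hold at all times in $(n_0,t]$. It is determined before round $t$ and contains $\mathcal E$. On $\mathcal G_t$, for either version of the algorithm,

$$\mathbb E_t\varepsilon_t\le CL^2/\sqrt T\le\eta\qquad(t>n_0).$$

*Step 3: concentration of the prices.* On $\mathcal G_t$, take conditional expectations in (8). Using $\mathbb E_t\mu^\top x_t=\lambda^{*\top}\mathbb E_tv_t$ and Lemma 2(3), we get

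$$(\lambda_t-\lambda^*)^\top(\mathbb E_tv_t-\rho\mathbf 1)\le-c_0\|\lambda_t-\lambda^*\|+\eta.$$

Set $y_t=(\lambda_t-\lambda^*)/\eta$, $Y_t=\|y_t\|$ and $u_t=v_t-b_t$. Since $\|b_t-\rho\mathbf 1\|\le c_0/2$, it follows that $y_t^\top\mathbb E_tu_t\le1-c_0Y_t/2$.

Let $\Delta_t=\|y_t+u_t\|-Y_t$. Then $Y_{t+1}\le Y_t+\Delta_t$ and $|\Delta_t|\le\|u_t\|$. When $Y_t>0$, concavity of the square root gives

$$\Delta_t\le\frac{y_t^\top u_t+\|u_t\|^2/2}{Y_t}.$$

So $\mathbb E_t\Delta_t\le-c_0/4$ once $Y_t$ exceeds a constant.

We also have $\mathbb E_te^{\|u_t\|}\le C$, and $e^{\gamma x}\le1+\gamma x+\gamma^2e^{|x|}$ for $\gamma\in(0,1]$. Treating large and bounded $Y_t$ separately, we find a constant $\gamma>0$ with

$$\mathbb E_te^{\gamma Y_{t+1}}\le(1-c)e^{\gamma Y_t}+C\quad\text{on }\mathcal G_t.$$

The events $\mathcal G_t$ decrease, so $f_t=\mathbb E[e^{\gamma Y_t};\mathcal G_{t-1}]$ satisfies $f_{t+1}\le(1-c)f_t+C$. The prices lie in $[0,L]^d$, so $Y_{n_0+1}\le\sqrt T$. Therefore

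$$\mathbb E[e^{\gamma Y_t};\mathcal E]\le(1-c)^{n-n_0}e^{\gamma\sqrt T}+C\le C\qquad(n<t\le T+1).\tag{12}$$

*Step 4: the leftover.* By (12), we may shrink $\mathcal E$ by probability $O(T^{-4})$ and assume $Y_t\le L^2$ for all $t>n$. These prices are then within $o(1)$ of $\lambda^*$. After round $n$, the upper projection never acts, and the lower projection never acts on $J$. Hence

$$\sum_{s=n+1}^t(v_s-\bar b)\le y_{t+1}-y_{n+1},$$

with equality on $J$. Together with (11), this gives

$$\ell_t\ge(T-t)\bar b-(y_{t+1}-y_{n+1}),\quad\text{with equality on }J.\tag{13}$$

Put $U_t=Y_{t+1}+Y_{n+1}$. If $\tau<T$, some coordinate of $\ell_\tau$ is negative, and (13) implies $U_\tau\ge\rho(T-\tau)/2$. This inequality is trivial if $\tau=T$. For $j\in J$, the equality in (13) now gives $\ell_{\tau,j}\le2\rho(T-\tau)+U_\tau\le5U_\tau$.

By (12) and Cauchy–Schwarz, $\mathbb E[e^{\gamma U_t/2};\mathcal E]\le C$. Therefore

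$$\mathbb E[U_\tau;\mathcal E]\le\sum_{t=n+1}^T\mathbb E\big[U_t;\ U_t\ge\rho(T-t)/2,\ \mathcal E\big]\le C\sum_{k\ge0}e^{-ck}\le C.$$

With (10), this proves the bound.

Finally, $\mathbb P(\tau=t,\mathcal E)\le Ce^{-c(T-t)}$, so Cauchy–Schwarz gives $\mathbb E[\beta_\tau;\mathcal E]\le C$. Forfeiting round $\tau$ thus costs only a constant. ∎

## E. Lower Bounds

### E.1. Two Common Estimates

In this appendix we set $x_t=0$ and $v_t=\xi_t=0$ after $\tau$. Let $\Xi=\sum_t\xi_t$ and $\bar v=\max_t\|v_t\|_\infty$. Then $\mathbb E\,\Xi=0$, $\mathbb E\bar v^2\le CL$, and $\sum_tv_t\le(B+\bar v)\mathbf 1$. For every $\lambda\ge0$, it follows that

$$\mathrm{REW}\le\sum_t(\mu-W\lambda)^\top x_t+(B+\bar v)\|\lambda\|_1-\lambda^\top\Xi.\tag{14}$$

Now let the $N_t$ be independent, with average law within total variation distance $O(1/T)$ of $P$. Define

$$\Gamma=\sup_{\|\phi\|\le1}\Big|\sum_t\max_a\phi^\top x_t(a)-Th_P(\phi)\Big|.$$

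After centering, which changes it by $O(1)$, this process vanishes at $0$ and has sub-Gaussian increments with parameter $C\sqrt T\|\phi-\phi'\|$. For such a process on the unit ball, Dudley's inequality (Vershynin, 2018, Section 8.1) bounds the sub-Gaussian norm of the supremum by $C\sqrt{mT}$. Hence $\mathbb E\Gamma^2\le CT$.

Write $\widehat D=\sum_t\widehat D_t$, and let $\hat\lambda$ be a minimizer of it chosen as a function of the contexts. Since $B\|\hat\lambda\|_1\le\widehat D(0)\le\sum_t\beta_t$, we have $\mathbb E\|\hat\lambda\|_1^2\le C$. Consequently,

$$|\widehat D(\lambda)-TD_P(\lambda)|\le\Gamma(1+\|\lambda\|_1),\qquad \mathbb E\,\mathrm{OPT}\ge TV(P)-C\sqrt T.\tag{15}$$

### E.2. Scarce Budgets

**Proof of Theorem 3.** By Lemma 2, some $D_N$ has distinct minimizers $\lambda^1,\lambda^2$, with value $\rho Z^*$. The adversary always plays $N$.

Index the consumption noises by pull number. Their partial sums $\Xi_k$ form a Gaussian random walk independent of the contexts. We have $\Xi=\Xi_{k_*}$, where $k_*$ is the number of pulls. By optional stopping, $\Xi$ has mean zero given all contexts. So the regret is the mean of

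$$G=\mathrm{OPT}-\mathrm{REW}-\hat\lambda^\top\Xi.$$

By (14), every $\lambda\ge0$ satisfies

$$G\ge\widehat D(\hat\lambda)-\widehat D(\lambda)+(\lambda-\hat\lambda)^\top\Xi-\bar v\|\lambda\|_1.\tag{16}$$

Taking $\lambda=\hat\lambda$ shows that the negative part of $G$ has mean at most $C\sqrt L$. It remains to prove $\mathbb P(G\ge\sqrt T)\ge c$.

With probability at least $1/2$, the contexts satisfy $\Gamma\le C\sqrt T$, $\|\hat\lambda\|_1\le C$ and $\sum_t\beta_t^2\le CT$. For such contexts, (15) and Cauchy–Schwarz give constants $C_1$ and $c_1\in(0,1)$ for which:

- $\widehat D(\lambda^i)-\widehat D(\hat\lambda)\le C_1\sqrt T$ for $i=1,2$.
- $\mathrm{OPT}\ge\rho Z^*T/2$.
- $\mathrm{REW}\le\rho Z^*T/4$ whenever $k_*\le c_1T$.

Choose $i$ with $\|\lambda^i-\hat\lambda\|\ge\|\lambda^1-\lambda^2\|/2$. Given the contexts, the event

$$(\lambda^i-\hat\lambda)^\top\Xi_k\ge(C_1+2)\sqrt T\quad\text{for all }k\in[c_1T,T]$$

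has probability at least a positive constant. To see this, use the Gaussian law at $k=\lceil c_1T\rceil$ and Kolmogorov's maximal inequality afterwards.

With probability $1-o(1)$ we also have $\bar v\le L$ and $\max_{k\le T}\|\Xi_k\|\le T^{2/3}$. Consider the intersection of these events. If $k_*\ge c_1T$, then (16) with $\lambda=\lambda^i$ gives $G\ge\sqrt T$. Otherwise $G\ge\rho Z^*T/4-CT^{2/3}\ge\sqrt T$. ∎

### E.3. Intermediate Budgets

**Proof of Lemma 3.** If the interior is empty, there are $u\ne0$ and $r$ with $u^\top z_N(\phi)=r$ for all $N$. For $X\in\mathcal X^K$, let $x_\phi(X)$ be the context that maximizes $\phi^\top x(a)$, with the no-op arm included. Put $f(X)=u^\top x_\phi(X)-r$. Then

$$\int_{\mathcal X^K}f(X)\,e^{-\|X\|^2/(2\sigma^2)}\,e^{\langle N,X\rangle/\sigma^2}\,dX=0$$

for all $N$ in an open set. Uniqueness of the Laplace transform gives $f=0$ almost everywhere.

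However, an arm is pulled on a set of positive measure. On that set, $f=0$ requires $u^\top x(a)=r$ for some $a\ge1$, which holds only on a null set. This is a contradiction.

For the last claim, suppose $\rho_->0$ and $\rho_+\le\rho_-$. At $\rho=\rho_-$, both $0$ and $\lambda^*$ are universal. Then $\mu^\top z_N(\mu)=h_N(\mu)=\rho Z^*>0$ for all $N$. This puts $S(\mu)$ in a hyperplane, contradicting the first claim. ∎

**Proof of Lemma 4.** We always have $V(P)\le\min\{h_P(\mu),\rho Z^*\}$. Call $z$ feasible if $W^\top z\le\rho\mathbf 1$. By (4), $V(P)<h_P(\mu)$ exactly when $z_P(\mu)$ is infeasible.

Since $\rho<\rho_+$, some $N^1$ has $V(N^1)<h_{N^1}(\mu)$. If $Z^*=\infty$, we are done. Otherwise, since $\rho>\rho_-$, some $N^0$ has $V(N^0)<\rho Z^*$. If neither satisfies (6), then

$$h_{N^0}(\mu)<\rho Z^*<h_{N^1}(\mu).$$

So $S(\mu)$ has points strictly on both sides of the hyperplane $\mu^\top z=\rho Z^*$. By Lemma 3 and convexity, it contains a nonempty relatively open subset of this hyperplane.

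Since $\mu=W\lambda^*$, a feasible point of the hyperplane satisfies $w_j^\top z=\rho$ for all $j\in J$. These columns span at least two dimensions, because otherwise one of these unit vectors would equal $\mu$. The feasible points of the hyperplane therefore lie in an affine space of dimension at most $m-2$.

Hence some $z_P(\mu)$ in the hyperplane is infeasible. For this $P$ we have $V(P)<h_P(\mu)=\rho Z^*$. ∎

**Proof of Theorem 4.** Take $P$ from Lemma 4. Let $\lambda^1$ minimize $D_P$, and put $\phi_1=\mu-W\lambda^1$. Condition (6) excludes both $\lambda^1=0$ and $\phi_1=0$. By (4), $w_j^\top z_P(\phi_1)=\rho$ for some $j$. In particular, Lemma 3 applies to $\phi_1$.

Choose $P'$ with $w_j^\top z_{P'}(\phi_1)\ne\rho$ for every $j$, and let $P_\alpha=(1-\alpha)P+\alpha P'$. Each function $\alpha\mapsto w_j^\top z_{P_\alpha}(\phi_1)-\rho$ is affine and not identically zero. Also $V(P_\alpha)\le D_{P_\alpha}(\lambda^1)\to V(P)$ as $\alpha\to0$. We can therefore fix $\alpha\in(0,1)$ such that $P_\alpha$ satisfies (6) and

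$$w_j^\top z_{P_\alpha}(\phi_1)\ne\rho\quad\text{for every }j.$$

Let $\lambda^2$ minimize $D_{P_\alpha}$, and put $\phi_2=\mu-W\lambda^2$. As before, $\phi_2\neq0$ and $w_j^\top z_{P_\alpha}(\phi_2)=\rho$ for some $j$. Thus $\phi_1$ and $\phi_2$ select different arms on a subset of $\mathcal X^K$ of positive Lebesgue measure.

This subset has positive probability under $P$, and almost surely on it no arm maximizes both scores. Hence

$$\Delta:=h_P(\phi_1)+h_P(\phi_2)-h_P(\phi_1+\phi_2)>0.$$

Consider two oblivious adversaries. Both draw base contexts independently from $P$ in the first $T_1=\lfloor(1-\alpha)T\rfloor$ rounds. Afterwards the first continues with $P$, and the second switches to $P'$. Applying (15), and (14) with $\lambda=\lambda^i$, gives

$$\mathrm{regret}_i(T)\ge\sum_{t=1}^T\mathbb E\Big[\max_a\phi_i^\top x_t(a)-\phi_i^\top x_t\Big]-C\sqrt T.$$

Every summand is nonnegative, so we may keep only the rounds $t\le T_1$. These rounds have the same law under both adversaries. Adding the two bounds gives

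$$\mathrm{regret}_1(T)+\mathrm{regret}_2(T)\ge\sum_{t\le T_1}\Big(h_P(\phi_1)+h_P(\phi_2)-\mathbb E(\phi_1+\phi_2)^\top x_t\Big)-C\sqrt T\ge T_1\Delta-C\sqrt T.$$

At least one of the two regrets is therefore linear in $T$. ∎
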